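\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\LL}{\mathcal L}
\newcommand{\ev}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Total condensation in particle systems with superlinear drift\\ towards a fixed consensus point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In superlinear consensus-based optimization, the drift of each of $N$ particles is amplified by the power $\alpha$ of a density reconstructed at a scale $\epsilon$. With a fixed consensus point and constant diffusion, the formal mean-field limit is the Kaniadakis--Quarati equation. For $\alpha>2/d$ its equilibrium condenses only the mass in excess of a critical value. We prove that the particle system does not approximate this equilibrium. If $\epsilon\to0$, $N\epsilon^d\to\infty$ and the mass is supercritical, then the \emph{entire} mass condenses beyond an explicit time scale. In one dimension, for independent particles with a regular, rapidly decaying initial density and $N\epsilon\gg(\log N)^2$, we show that the formal limit is correct up to the blow-up time, and that the origin becomes absorbing as soon as a condensate appears. For even data and all but countably many masses, this determines the limit for all times.
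\end{abstract}

\noindent\textbf{Keywords}: Consensus-based optimization, superlinear drift, Kaniadakis--Quarati model, moderate interaction, continuation after blow-up, condensation

\tableofcontents

\section{Introduction}

Large systems of interacting particles are usually studied through a partial differential equation for their density, and they are in turn used to solve that equation numerically. Consensus-based optimization (CBO) is a prominent example. Its particles drift towards a weighted average of their positions, and much of its convergence theory is carried out on the mean-field equation \cite{PTTM,FKR}.

Franceschi, Pareschi and Zanella \cite{FPZ} have proposed a CBO method in which the attraction grows with the local density of particles. To study its critical mass and test its consistency, they freeze the consensus point at the minimizer. With constant diffusion (their case $\eta=0$), and after normalizing the coefficients, the method reads
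\begin{equation}\label{eq:sde}
\mathrm dX^i_t=-X^i_t\bigl(1+u_t^\alpha(X^i_t)\bigr)\dd t+\sqrt2\dd B^i_t,
\qquad \mu^N_t=\frac\rho N\sum_{i=1}^N\delta_{X^i_t}.
\end{equation}
Here $X^i_t\in\R^d$, $\rho>0$ is the total mass, and $u_t$ is a histogram or a mollification of $\mu^N_t$ at scale $\epsilon$. Letting $N\to\infty$ and $\epsilon\to0$ leads formally to the equation of Kaniadakis--Quarati type \cite{KQ}
\begin{equation}\label{eq:kq}
\partial_tf=\Delta f+\nabla\cdot\bigl(x\,h(f)\bigr),\qquad h(f)=f(1+f^\alpha),
\end{equation}
whose zero-flux steady states are
\[
F_b(x)=\bigl(e^{\alpha(|x|^2/2+b)}-1\bigr)^{-1/\alpha},\qquad b\in[0,\infty].
\]
For $\alpha>2/d$ the largest of them, $f_c=F_0$, has finite mass $\rho_c$. For $\rho>\rho_c$ the free energy is minimized by the Bose--Einstein state \cite{BGT}
\begin{equation}\label{eq:be}
\mu_\infty=f_c\dd x+(\rho-\rho_c)\delta_0 .
\end{equation}

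Finite-time blow-up for \eqref{eq:kq} and its consensus variants was proved in \cite{Tos,TZ,CZ}. Carrillo, Hopf and Rodrigo \cite{CHR} continued one-dimensional solutions beyond blow-up, and Hopf \cite{Hopf} treated isotropic solutions in a range that includes $d=3$, $\alpha=1$. Their solutions relax to \eqref{eq:be} when $\rho>\rho_c$, and their density is unbounded at the origin whenever there is a condensate. The connection with \eqref{eq:sde} has so far been formal. Simulations in \cite{FPZ} are reported to agree with the supercritical steady state at large times, and Tettamanti, Toscani and Zanella \cite{TTZ} use particle simulations to estimate the condensate $\rho-\rho_c$. The theory of moderate interaction \cite{Oel,ORT} deals with bounded or truncated drifts, on time intervals where the limit is regular.

In the present work we show that the agreement between \eqref{eq:sde} and the Kaniadakis--Quarati dynamics does not survive condensation. In every dimension, for $\alpha>2/d$, $\rho>\rho_c$ and $N\epsilon^d\to\infty$, the large-time state of the particles is $\rho\delta_0$ (Theorem~\ref{thm:total}). Their error with respect to \eqref{eq:be} thus tends to a positive constant under refinement. The reason is that a condensate of mass $m$ is seen by the particles as a density $m\epsilon^{-d}$ on a whole cell. This creates a potential well of depth of order $m^\alpha\epsilon^{2-d\alpha}$, which diverges exactly when $\rho_c$ is finite.

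In one dimension, for regular data and $N\epsilon\gg(\log N)^2$, we also describe the transient (Theorem~\ref{thm:1d}). The particles follow \eqref{eq:kq} until blow-up. Once a condensate exists, they follow \eqref{eq:kq} with a homogeneous Dirichlet condition at the origin, and all the mass is absorbed at an exponential rate, even if it is subcritical. Dependence of the continuation on the regularization is known for the Keller--Segel system \cite{LSV}. Here it changes the equilibrium itself.

The paper is structured as follows. Section~\ref{sec:model} states the results and derives a mean-field inequality away from the origin. Section~\ref{sec:total} proves total condensation, by means of a virial estimate that detects the exact critical mass. Section~\ref{sec:1d} treats the one-dimensional limit, where the main task is to bound the reconstructed density away from the origin without a comparison principle for \eqref{eq:sde}. The last section discusses what remains open.

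\section{The superlinear particle system}\label{sec:model}

Let $G_v(x)=(4\pi v)^{-d/2}e^{-|x|^2/4v}$ and $B_r=\{|x|<r\}$. We write $u_t(x)=\int k_\epsilon(x,y)\,\mu^N_t(\mathrm dy)$ and assume the following throughout.
\begin{enumerate}[(H1)]
\item $\alpha>2/d$. The kernel $k_\epsilon$ is either that of the histogram with cubic bins of side $\epsilon$, one of which is centred at $0$, or $k_\epsilon(x,y)=\epsilon^{-d}k((x-y)/\epsilon)$. In the latter case $k\le CG_1$ is a probability density, continuous almost everywhere and bounded away from zero near $0$.
\item $\epsilon=\epsilon_N\to0$ and $N\epsilon^d\to\infty$.
\item The initial positions are independent of the Brownian motions, and $\sup_N\E\ev{\mu^N_0,|x|^2}<\infty$.
\end{enumerate}
This includes the Gaussian and piecewise-constant mollifiers of \cite{FPZ}. For fixed $N$ the drift is measurable and of linear growth, so \eqref{eq:sde} is well posed. We set $T_\epsilon=1$ for $d=1$, $T_\epsilon=\log(1/\epsilon)$ for $d=2$, and $T_\epsilon=\epsilon^{2-d}$ for $d\ge3$.

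\begin{theorem}\label{thm:total}
Assume \textup{(H1)--(H3)} and $\rho>\rho_c$. For any times $t_N$ with $t_N/T_\epsilon\to\infty$,
\[
\E\,\mu^N_{t_N}(\{|x|\ge\epsilon\})\to0 .
\]
In particular, the Wasserstein distance from \eqref{eq:be} satisfies $\E\,W_1(\mu^N_{t_N},\mu_\infty)\to\int|x|f_c\dd x>0$.
\end{theorem}

For the second result we add one more assumption.
\begin{enumerate}[(H1),start=4]
\item $d=1$ and $N\epsilon/(\log N)^2\to\infty$. The $X^i_0$ are independent with density $f_0/\rho$, where $f_0\in C^1(\R)$ and $f_0+|f_0'|\le Ce^{-cx^2}$.
\end{enumerate}
Let $\omega(x)=1+|x|$. We denote by $\bar f$ the bounded solution of \eqref{eq:kq} with datum $f_0$, and by $T^*\in(0,\infty]$ its blow-up time (see Section~\ref{sec:bounded}). An \emph{absorbed solution} on $[\tau,\infty)$ is a nonnegative $f\in C([\tau,\infty);L^1(\omega\dd x))$ which is bounded for $|x|\ge1$, solves \eqref{eq:kq} classically for $x\ne0$, $t>\tau$, and vanishes at the origin in the sense that
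\begin{equation}\label{eq:dir}
\lim_{\kappa\to0}\frac1\kappa\int_s^t\!\!\int_{-\kappa}^\kappa f=0\qquad\text{for all }\tau<s<t.
\end{equation}

\begin{theorem}\label{thm:1d}
Assume \textup{(H1)--(H4)}. The laws of $\mu^N$ are tight in the space of weakly continuous measure-valued paths. Every limit point has the form $\mu_t=f(x,t)\dd x+m(t)\delta_0$, where $m$ is continuous and $f$ solves \eqref{eq:kq} classically for $x\ne0$, $t>0$. With $\tau=\inf\{t:m(t)>0\}$, the following hold almost surely.
\begin{enumerate}[(a)]
\item $\tau\ge T^*$, and $f=\bar f$ on $[0,T^*)$.
\item If $\tau<\infty$, which is the case whenever $\rho>\rho_c$, then on $[\tau,\infty)$ the density $f$ is the unique absorbed solution with datum $f(\cdot,\tau)$. Moreover $m(t)\to\rho$, and
\[
\ev{\mu_t,|x|}\le e^{-(t-\tau)}\ev{\mu_\tau,|x|},\qquad t\ge\tau .
\]
\item Let $f_0=\rho g$ with $g$ a fixed even probability density, and write $T^*=T^*(\rho)$. Then $\tau\le T^*(\rho')$ for every $\rho'<\rho$. For all $\rho$ outside a countable set, $\tau=T^*(\rho)$, and the whole sequence converges in probability, locally uniformly in time, to the path determined by \textup{(a)} and \textup{(b)}.
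\end{enumerate}
\end{theorem}

Three elementary facts will be used repeatedly. First, $k_\epsilon(x,y)\le CG_{\epsilon^2}(x-y)$, and there is $a=c\epsilon\le\epsilon$ such that
\begin{equation}\label{eq:cells}
k_\epsilon(x,y)\ge c_0\epsilon^{-d}\quad\text{if $x,y$ lie in the same cube }Q_j=2aj+[-a,a)^d,\ j\in\mathbb Z^d .
\end{equation}
For the histogram one may take $a=\epsilon/6$. We call $D=\{|x|\le a/2\}$ the \emph{core}.

Second, with $\LL\varphi=\Delta\varphi-(1+u_t^\alpha)\,x\cdot\nabla\varphi$, It\^o's formula reads
\begin{equation}\label{eq:ito}
\mathrm d\ev{\mu^N_t,\varphi}=\ev{\mu^N_t,\partial_t\varphi+\LL\varphi}\dd t+\mathrm dZ_t,
\qquad \mathrm d[Z]_t=\frac{2\rho}N\ev{\mu^N_t,|\nabla\varphi|^2}\dd t,
\end{equation}
where $Z$ is a martingale. Third, the choice $\varphi=|x|^2$ gives, with $C$ independent of $N$ and $T$,
\begin{equation}\label{eq:mom}
\sup_{t\ge0}\E\ev{\mu^N_t,|x|^2}\le C,\qquad
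\E\int_0^T\ev{\mu^N_t,|x|^2(1+u_t^\alpha)}\dd t\le C(1+T).
\end{equation}

\subsection{Mean-field limit away from the origin}

The bound \eqref{eq:mom} does not make the nonlinear flux uniformly integrable. Since the flux points inwards, it nevertheless yields an inequality in the limit. The compactness step follows the semigroup approach to moderate interaction, see \cite{ORT}.

\begin{proposition}\label{prop:limit}
Every subsequence has a further subsequence which can be realized on one probability space so that, almost surely, $\mu^N_0\to\mu_0$ and $\mu^N_t\dd t\to\mu_t\dd t$ on bounded time intervals, against continuous functions of at most linear growth in $x$. Any given tight sequence of functionals of $\mu^N$ may be assumed to converge as well. For almost every $t$ we have $\mu_t=f(x,t)\dd x+m(t)\delta_0$.

Let $0\le\xi\in C^1_c([0,\infty))$, and let $\varphi\in C^2(\R^d)$ have bounded first and second derivatives. If $x\cdot\nabla\varphi\ge0$, then almost surely
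\begin{equation}\label{eq:weak}
\iint\xi\,h(f)\,x\cdot\nabla\varphi\dd x\dd t\le\xi(0)\ev{\mu_0,\varphi}+\int\ev{\mu_t,\xi'\varphi+\xi\Delta\varphi}\dd t .
\end{equation}
If $\nabla\varphi$ has compact support, then equality holds, with no sign condition, on the event that $G_{\epsilon^2}*\mu^N_t$ is bounded near $\operatorname{supp}\nabla\varphi$, uniformly for $t\in\operatorname{supp}\xi$ and large $N$.
\end{proposition}

\begin{proof}
Let $\chi\in C_c^\infty(\R^d\setminus\{0\})$, let $\psi$ be a Schwartz function, and put $\psi_\epsilon=\epsilon^{-d}\psi(\cdot/\epsilon)$. Applying \eqref{eq:ito} to $(y,s)\mapsto\chi(y)(G_{t-s}*\psi_\epsilon)(x-y)$ gives
\[
\psi_\epsilon*(\chi\mu^N_t)=\psi_\epsilon*Y^N(\cdot,t)+Z^N(\cdot,t).
\]
Here $Y^N$ is a sum of space-time convolutions of $G$ and $\nabla G$ with measures whose total variations on $\R^d\times[0,T]$ are bounded in expectation, by \eqref{eq:mom}. Both kernels belong to $L^1(\R^d\times(0,T))$. By the Kolmogorov--Riesz criterion, $\psi_\epsilon*Y^N$ is therefore tight in $L^1_{\rm loc}$. The martingale part satisfies
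\[
\E\|Z^N(\cdot,t)\|_2^2\le\frac CN\int_0^t\bigl(\|\nabla G_s*\psi_\epsilon\|_2^2+\|\psi_\epsilon\|_2^2\bigr)\dd s\le\frac{C(1+t)}{N\epsilon^d}\to0 .
\]
Thus $\psi_\epsilon*(\chi\mu^N)$ is tight in $L^1_{\rm loc}$. The random measures $(1+|x|)\mu_0^N$ and $e^{-t}(1+|x|)\mu^N_t\dd t$ are tight by \eqref{eq:mom}.

We apply Skorokhod's theorem to all these objects, for a sequence of cut-offs $\chi$ exhausting $\R^d\setminus\{0\}$, and for $\psi$ in a countable dense subset of $C_c^\infty$ together with $\psi=G_2$. The limit of $\psi_\epsilon*(\chi\mu^N)$ can only be $(\int\psi)\chi\mu$. Hence $\mu$ has a density $f$ outside the origin.

Along a further subsequence these limits hold almost everywhere. For almost every $(x,t)$, the rescaled measures $\epsilon^{-d}\mu^N_t(x+\epsilon\,\cdot)$ then converge vaguely to $f(x,t)\dd z$, and their integrals against $G_2$ are bounded. By (H1), $u_t(x+\epsilon z)\to f(x,t)$ uniformly for bounded $z$. Consequently
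\[
q^N(x,t):=\epsilon^{-d}\int_{x+[0,\epsilon]^d}(1+u_t^\alpha(y))\,y\cdot\nabla\varphi(y)\,\mu^N_t(\mathrm dy)\longrightarrow h(f)\,x\cdot\nabla\varphi\quad\text{a.e.}
\]
By Fubini's theorem, $\int q^N\dd x=\ev{\mu^N_t,(1+u_t^\alpha)x\cdot\nabla\varphi}$. In \eqref{eq:ito}, applied to $\xi\varphi$, the martingale has variance $O(1/N)$. Fatou's lemma now gives \eqref{eq:weak}. On the event in the last assertion $q^N$ is bounded, and dominated convergence gives equality.
\end{proof}

\section{Total condensation above the critical mass}\label{sec:total}

\subsection{Concentration in the central cell}

We first show that mass close to the origin lies mostly in the core. The argument is a discrete form of the H\"older estimate in \cite{Tos,FPZ}.

\begin{lemma}\label{lem:core}
For $\kappa\ge\epsilon$ and $T\ge1$, and with $C$ independent of $N,\kappa,T$,
\[
\frac1T\,\E\int_0^T\mu^N_t(B_\kappa\setminus D)\dd t\le C\kappa^{\frac{d\alpha-2}{1+\alpha}} .
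\]
\end{lemma}

\begin{proof}
Let $m_j=\mu^N_t(Q_j\cap B_\kappa\setminus D)$ and $r_j=\epsilon(1+|j|)$. On $Q_j\setminus D$ we have $|x|\ge cr_j$, and $u_t\ge c_0m_j\epsilon^{-d}$ by \eqref{eq:cells}. Therefore
\[
\sum_jm_j\le\Bigl(\sum_jr_j^2\epsilon^{-d\alpha}m_j^{1+\alpha}\Bigr)^{\frac1{1+\alpha}}
\Bigl(\sum_{r_j\le C\kappa}\epsilon^dr_j^{-2/\alpha}\Bigr)^{\frac\alpha{1+\alpha}}
\le C\ev{\mu^N_t,|x|^2u_t^\alpha}^{\frac1{1+\alpha}}\kappa^{\frac{d\alpha-2}{1+\alpha}} .
\]
We conclude by \eqref{eq:mom} and Jensen's inequality.
\end{proof}

Once the core holds a positive mass, it retains the particles that visit it. For $\delta>0$ we define
\[
S=\inf\{t:\mu^N_t(D)\ge2\delta\},\quad S_i=\inf\{t\ge S:X^i_t\in D\},\quad R_i=\inf\{t\ge S_i:|X^i_t|\ge a\}.
\]

\begin{lemma}\label{lem:trap}
For fixed $\delta>0$, $\max_i\PP(R_i\le\epsilon^{-d})\to0$.
\end{lemma}

\begin{proof}
Let $R=\inf\{t\ge S:\mu^N_t(B_a)\le\delta\}$ and $\Lambda=(c_0\delta\epsilon^{-d})^\alpha$. For $S\le t<R$ we have $u_t^\alpha\ge\Lambda$ on $B_a$. There the function $w=e^{\Lambda|x|^2/4}$ satisfies
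\[
\LL w\le\Lambda\Bigl(\frac d2-\frac{\Lambda|x|^2}4\Bigr)w\le C\Lambda .
\]
It\^o's formula between $S_i$ and $R_i\wedge R\wedge\epsilon^{-d}$ gives
\[
\PP(R_i\le R\wedge\epsilon^{-d})\le p_N:=e^{-\Lambda a^2/4}\bigl(e^{\Lambda a^2/16}+C\Lambda\epsilon^{-d}\bigr).
\]
Since $\Lambda a^2=c\,\delta^\alpha\epsilon^{2-d\alpha}$ and $d\alpha>2$, we have $p_N\to0$.

If $R\le\epsilon^{-d}$, then the mass in $D$ is at least $2\delta$ at time $S$, and the mass in $B_a$ is at most $\delta$ at time $R$. So the particles with $R_i\le R$ carry mass at least $\delta$. Markov's inequality gives $\PP(R\le\epsilon^{-d})\le\rho p_N/\delta$, and hence $\PP(R_i\le\epsilon^{-d})\le(1+\rho/\delta)p_N$.
\end{proof}

\subsection{A virial estimate at the critical mass}

To reach every mass above $\rho_c$, we replace the second moment by a test function adapted to the linearization of \eqref{eq:kq} at $f_c$.

\begin{lemma}\label{lem:virial}
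For $0<\kappa<1$ there is a radial, nondecreasing $\varphi\in C^2(\R^d)$, vanishing on $B_\kappa$ and with bounded first and second derivatives, such that for every $0\le f\in L^1(\R^d)$
\[
\int\bigl(f\Delta\varphi-h(f)\,x\cdot\nabla\varphi\bigr)\dd x\le\rho_c+e(\kappa)-\int_{|x|>2\kappa}f\dd x .
\]
Here $e(\kappa)$ does not depend on $f$, and $e(\kappa)\to0$ as $\kappa\to0$.
\end{lemma}

\begin{proof}
In the variable $r=|x|$, let $w=h(f_c)=-f_c'$, so that $w'=-rh'(f_c)w$. Then
\[
p(r)=\frac1{r^{d-1}w(r)}\int_r^\infty s^{d-1}w(s)\dd s
\qquad\text{solves}\qquad p'+\frac{d-1}rp-rh'(f_c)p=-1 .
\]
Since $w'\le-rw$, both $rp$ and $p'$ are bounded at infinity. Take a smooth nondecreasing $\chi$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(r)=\chi(r/\kappa)^qp(r)$, where $q=2+1/\alpha$.

For $r>2\kappa$, the convexity of $h$ gives
\[
f\Delta\varphi-h(f)rp\le f_c\Delta\varphi-h(f_c)rp+(f-f_c)\bigl(\Delta\varphi-h'(f_c)rp\bigr)
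=\nabla\cdot(f_c\nabla\varphi)+f_c-f .
\]
The divergence has a nonpositive integral over $\{r>2\kappa\}$. This region therefore contributes at most $\rho_c-\int_{|x|>2\kappa}f$.

For $\kappa\le r\le2\kappa$ we have $h'(f_c)\le C\kappa^{-2}$, so $\Delta\varphi\le C\chi^{q-1}p/\kappa$, while $r\varphi'\ge\kappa\chi^qp$. Since $Af-Bf^{1+\alpha}\le A^{1+1/\alpha}B^{-1/\alpha}$, the integrand is at most $Cp\,\kappa^{-1-2/\alpha}$. As $w$ is comparable to $r^{-2-2/\alpha}$ for $r\le2$, the annulus contributes at most
\[
e(\kappa)=C\kappa^2\int_\kappa^\infty s^{d-1}w(s)\dd s .
\]
This tends to zero by dominated convergence, because $s^{d+1}w$ is integrable when $\alpha>2/d$.
\end{proof}

We insert this $\varphi$ in \eqref{eq:weak}, with $\xi$ nonincreasing and tending to the indicator of $[0,t_0]$. It follows that every limit in Proposition~\ref{prop:limit} satisfies
\begin{equation}\label{eq:excess}
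\frac1{t_0}\int_0^{t_0}\mu_t(\{|x|\le2\kappa\})\dd t+\frac{\ev{\mu_0,\varphi}}{t_0}\ge\rho-\rho_c-e(\kappa).
\end{equation}

\subsection{Large-time behaviour}

\begin{proof}[Proof of Theorem~\ref{thm:total}]
By \eqref{eq:mom}, (H3) is preserved when the origin of time is shifted. Since $\epsilon^{-d}/T_\epsilon\to\infty$, we may therefore assume $t_N\le\epsilon^{-d}$.

Let $4\delta=\rho-\rho_c$, and take $\kappa$ with $e(\kappa)<\delta$. As \eqref{eq:excess} holds for all subsequential limits, with probability tending to one
\[
\frac1{t_0}\int_0^{t_0}\mu^N_t(B_{3\kappa})\dd t+\frac{\ev{\mu^N_0,\varphi}}{t_0}\ge3\delta .
\]
On $\{S>t_0\}$ the core contributes at most $2\delta$ to the left side. Lemma~\ref{lem:core} and Markov's inequality give, for $t_0\ge1$,
\begin{equation}\label{eq:nucl}
\limsup_N\PP(S>t_0)\le C\kappa^{\frac{d\alpha-2}{1+\alpha}}+\frac{C_\kappa}{t_0}.
\end{equation}

Next, outside $D$ the function
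\[
\Psi(x)=\int_{a/2}^{|x|}s^{1-d}e^{s^2/2}\int_s^\infty z^{d-1}e^{-z^2/2}\dd z\dd s\le C(T_\epsilon+|x|)
\]
satisfies $\LL\Psi\le\Delta\Psi-x\cdot\nabla\Psi=-1$. The expected time from $t_0$ to the next visit of $X^i$ to $D$ is thus at most $C(T_\epsilon+\E|X^i_{t_0}|)$. Hence
\[
\frac1N\sum_i\PP(S\le t_0,\ S_i>t_N)\le\frac{CT_\epsilon}{t_N-t_0}\to0 .
\]
If $|X^i_{t_N}|\ge\epsilon$, then $S_i>t_N$ or $R_i\le t_N$. By Lemma~\ref{lem:trap},
\[
\limsup_N\E\,\mu^N_{t_N}(\{|x|\ge\epsilon\})\le\rho\limsup_N\PP(S>t_0).
\]
We let $t_0\to\infty$ and then $\kappa\to0$ in \eqref{eq:nucl}. Finally, \eqref{eq:mom} and the Cauchy--Schwarz inequality give $\E\,W_1(\mu^N_{t_N},\rho\delta_0)\to0$, while $W_1(\rho\delta_0,\mu_\infty)=\int|x|f_c\dd x$.
\end{proof}

\section{Mean-field limit beyond blow-up in one dimension}\label{sec:1d}

In this section we assume (H4), so that $\alpha>2$.

\subsection{The bounded solution and a stationary barrier}\label{sec:bounded}

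Equation \eqref{eq:kq} has a unique local mild solution $\bar f$ in the space with norm $\|\omega f\|_\infty+\|\omega f\|_1$. It is nonnegative and classical for $t>0$, and its existence time depends only on that norm \cite[Lemma~2.2]{Hopf}. The mass is conserved, and $\frac{\mathrm d}{\mathrm dt}\int\sqrt{1+x^2}\,\bar f\le\rho$. So $\|\omega\bar f\|_\infty$ is unbounded if the maximal time $T^*$ is finite. Any weak solution with datum $f_0$, mass $\rho$ and $\omega f$ bounded coincides with $\bar f$. This follows from Duhamel's formula and Gronwall's lemma in $L^1$, since $|x|f^\alpha$ is bounded.

We need the behaviour of $\bar f$ near $T^*$, which we obtain as in \cite{CHR,Hopf}. The primitive $P=\int_{-\infty}^x\bar f$ solves
\begin{equation}\label{eq:prim}
P_t=P_{xx}+x\,h(P_x).
\end{equation}
Classical sub- and supersolutions of \eqref{eq:prim} that are continuous up to the parabolic boundary, including $x=\pm\infty$, obey the comparison principle. Indeed, the nonlinear terms cancel at an interior maximum of their difference.

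Fix $J>0$ with $|f_0'+xh(f_0)|\le J$. Comparing $P$ first with $P(\cdot,0)\pm Jt$, and then with its own time translates, gives $|\bar f_x+xh(\bar f)|=|P_t|\le J$.

Now let $n\ge0$ satisfy $|n'+xh(n)|\le J$ on $[0,\infty)$, and choose $b$ with $F_b(0)=n(0)$. Since $h'\ge1$, we have $|n-F_b|'\le J-x|n-F_b|$, and thus
\begin{equation}\label{eq:ode}
|n-F_b|(x)\le Je^{-x^2/2}\int_0^xe^{s^2/2}\dd s\le J\min(x,2/x).
\end{equation}
Applied to $\bar f(\pm x,t)$, this shows that $\bar f(0,t)$ controls $\|\omega\bar f(\cdot,t)\|_\infty$. If $T^*<\infty$, there are therefore $t_j\uparrow T^*$ with $\bar f(0,t_j)\to\infty$, and \eqref{eq:ode} yields
\begin{equation}\label{eq:profile}
\liminf_{j}\int_{-x}^x\bar f(\cdot,t_j)\ge\int_{-x}^xf_c-Jx^2,\qquad x>0 .
\end{equation}

Finally, the solutions of $n'+xh(n)=J$ increase with $n(0)$. By \eqref{eq:ode} they converge, as $n(0)\to\infty$, to a function $U$ on $(0,\infty)$ with
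\begin{equation}\label{eq:U}
U'+xh(U)=J,\qquad U(0+)=\infty,\qquad f_0(\pm x)\le U(x)\le f_c(x)+J\min(x,2/x).
\end{equation}
It is integrable near $0$. For $x\ge1$ we have $U'+CxU\ge J$, so $U\ge c/x$ at infinity and $\int_1^\infty U=\infty$.

\subsection{Bounds on the density away from the origin}

After blow-up we have no pointwise control of $u_t$ near the origin, and we must prevent this loss from spreading outwards. We do so by estimating the mass of intervals whose \emph{midpoint} lies in the controlled region. At the inner endpoint, the inequality \eqref{eq:weak} suffices. The next proof uses the doubling of variables familiar from estimates on moduli of continuity, see \cite{AC}.

\begin{lemma}\label{lem:int}
Let $r,\zeta>0$. Let $\mu_t=f\dd x+m\delta_0$ have mass $\rho$ and bounded first moments on $(0,\zeta)$, with $\mu_0=f_0\dd x$. Suppose that, for all $\xi$ supported in $[0,\zeta)$, \eqref{eq:weak} holds whenever $0\le\varphi'\in C_c^\infty(0,\infty)$, and is an equality whenever $\varphi'\in C_c^\infty(r,\infty)$. If $f$ is bounded on $(r,\infty)\times(0,\zeta)$, then for almost every $t<\zeta$
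\[
\int_x^yf(\cdot,t)\le\int_x^yU\qquad\text{whenever }0<x<y,\quad x+y\ge2r .
\]
\end{lemma}

\begin{proof}
The function $M(x,t)=\int_x^\infty f$ satisfies $M_t\le M_{xx}-xh(-M_x)$ in distributions on $x>0$. On $x>r$ equality holds, $M$ is continuous up to $t=0$ with initial value $M_0=\int_x^\infty f_0$, and $M$ is classical for $t>0$ by interior parabolic regularity.

Take a probability density $\phi\in C_c^\infty(0,1)$, and put
\[
M^\kappa(x,t)=\iint M(x+\kappa z,t+\kappa^3s)\phi(z)\phi(s)\dd z\dd s .
\]
By Jensen's inequality, $M^\kappa_t\le M^\kappa_{xx}-xh(-M^\kappa_x)$ for $x\ge0$. By \eqref{eq:weak}, the spatial mollification of $M$ increases in time at a rate at most $C_1\kappa^{-2}$, starting from that of $M_0$. Since $M$ is nonincreasing in $x$,
\begin{equation}\label{eq:moll}
M^\kappa(x,0)\le M_0(x)+C_1\kappa\quad(x\ge0),\qquad M^\kappa(y,t)\le M(y,t)+C_1\kappa\quad(y>r).
\end{equation}

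Fix $r'>r$. On the set $\{0\le x\le y,\ x+y\ge2r',\ 0\le t\le\zeta-2\kappa^3\}$, consider
\[
\Phi(x,y,t)=M^\kappa(x,t)-M(y,t)-\int_x^yU-\kappa(C_1+t).
\]
Suppose that $\sup\Phi>0$. The supremum is attained, because $M^\kappa\le\min(\rho,C/x)$ and $\int_1^\infty U=\infty$. At a maximum point, $t>0$ and $x<y$ by \eqref{eq:U} and \eqref{eq:moll}. Also $x>0$, because $U(0+)=\infty$.

Write $p=-M^\kappa_x(x,t)$ and $q=f(y,t)$. The directions $\pm(-1,1)$ and $(1,1)$ are admissible for $(x,y)$, so
\[
p+q=U(x)+U(y),\qquad q-p\le U(y)-U(x).
\]
Thus $p\ge U(x)$ and $q\le U(y)$. The second derivative in the direction $(-1,1)$ gives $M^\kappa_{xx}(x,t)-M_{yy}(y,t)\le U'(y)-U'(x)$. Therefore
\[
0\le\Phi_t\le\bigl[U'(y)+yh(U(y))\bigr]-\bigl[U'(x)+xh(U(x))\bigr]-\kappa=-\kappa,
\]
a contradiction. So $\Phi\le0$, and we let $\kappa\to0$ and $r'\downarrow r$.
\end{proof}

We transfer this bound to the particles. For $r\ge0$, define the continuous process
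\[
\Theta_t=\sup\bigl\{\omega(x)\,(G_v*\mu^N_t)(x):\ |x|\ge r,\ \epsilon^2\le v\le1\bigr\}.
\]
Note that $\omega u_t\le C\Theta_t$ on $\{|x|\ge r\}$.

\begin{proposition}\label{prop:sup}
Let either $r>0$ and $T<\infty$, or $r=0$ and $T<T^*$. There is $L$ such that $\PP(\sup_{t\le T}\Theta_t\le L)\to1$.
\end{proposition}

\begin{proof}
Let $\zeta_N=T\wedge\inf\{t:\Theta_t\ge L\}$. The constants $K,K'$ below do not depend on $L$, which will be chosen larger than both. The statements in Steps 1 and 2 hold with probability tending to one.

\emph{Step 1: preliminary bounds.} Since the drift points inwards, $|X^i_t|\le|X^i_0|+2\sqrt2\sup_{s\le T}|B^i_s|$. By the Gaussian tails, all particles stay in $[-\log N,\log N]$ up to time $T$. By \eqref{eq:ito}, \eqref{eq:mom} and Doob's inequality, $\sup_{t\le T}\ev{\mu^N_t,x^2}\le K$. After enlarging $K$, it follows that $\omega(x)(G_v*\mu^N_t)(x)\le K$ whenever $1\le v\le6$, and also whenever $v\le6$ and $|x|\ge2\log N$. Hence
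\begin{equation}\label{eq:stopped}
\omega(x)(G_v*\mu^N_t)(x)\le L\qquad\text{for }t<\zeta_N,\ |x|\ge r,\ \epsilon^2\le v\le6 .
\end{equation}
Enlarging $K$ again, we also have
\begin{equation}\label{eq:init}
\omega\,(G_v*\mu^N_0)\le K\qquad\text{for }\epsilon^2\le v\le2 .
\end{equation}
Indeed, $(G_v*\mu_0^N)(x)$ is a sum of independent terms in $[0,\rho/(N\epsilon)]$, and its mean is at most $C/\omega(x)$. By Chernoff's bound it exceeds $2C/\omega(x)$ with probability at most $e^{-cN\epsilon/\omega(x)}$. For $|x|\le2\log N$, (H4) makes this smaller than any power of $1/N$. A union bound over a grid of mesh $N^{-5}$ then suffices, since $G_v(x)$ is $CN^3$-Lipschitz in $(x,v)$ for $v\ge\epsilon^2$.

\emph{Step 2: a one-sided Duhamel estimate.} We claim that, after a last enlargement of $K$,
\begin{equation}\label{eq:duh}
\omega(x)(G_v*\mu^N_t)(x)\le\omega(x)(G_{v+t-s}*\mu^N_s)(xe^{t-s})+K+C_L\sqrt{t-s}
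\end{equation}
for all $|x|\ge r$, $\epsilon^2\le v\le1$ and $0\le s\le t\le\zeta_N$ with $t-s\le1$. By Step 1 and symmetry, we may take $r\le x\le2\log N$.

For $s'\in[s,t]$, put $z=xe^{t-s'}$, $\nu=v+t-s'$ and $w(y,s')=G_\nu(y-z)$. If $r>0$, let $\chi$ be smooth and nondecreasing, with $\chi=0$ for $y\le0$ and $\chi=1$ for $y\ge r/2$. If $r=0$, let $\chi\equiv1$. Then
\[
(\partial_{s'}+\LL)(\chi w)=\chi\,(z-y)w_y+(2\chi'w_y+\chi''w)-y(1+u^\alpha)\chi'w-\chi\,yu^\alpha w_y .
\]
The first term is at most $CG_{2\nu}(y-z)$. The second term and $(1-\chi)w$ are supported where $z-y\ge x/2\ge r/2$, so they are at most $C_r/\omega(x)$. The third term is nonpositive. The fourth is nonpositive in the uncontrolled region $|y|<r$, since there $\chi y\ge0$ and $w_y\ge0$. For $|y|\ge r$ we have $|y|u^\alpha\le C_L$, so there the fourth term is at most $C_L\nu^{-1/2}G_{2\nu}(y-z)$. Now \eqref{eq:ito} and \eqref{eq:stopped} give \eqref{eq:duh}, up to $\omega(x)$ times a martingale increment.

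Since $|\partial_y(\chi w)|^2\le C\nu^{-3/2}w$, the quadratic variation before $\zeta_N$ is at most
\[
\frac{C_L}{N\omega(x)}\int_{\epsilon^2}^\infty\nu^{-3/2}\dd\nu=\frac{2C_L}{N\epsilon\,\omega(x)} .
\]
The martingale depends only on the parameters $xe^t$ and $v+t$, and we consider it on the whole time interval on which $\epsilon^2\le\nu\le3$ and $z\ge r$. By the exponential martingale inequality, the probability that \eqref{eq:stopped} holds and the oscillation before $\zeta_N$ exceeds $1/\omega(x)$ is at most $2e^{-c_LN\epsilon/\omega(x)}$. We take a union bound over parameters on a grid of mesh $N^{-5}$. Other parameters are rounded upwards to the grid, which changes both sides of \eqref{eq:duh} by $o(1)$. This proves the claim.

\emph{Step 3: a bound on the limit.} Take a subsequence as in Proposition~\ref{prop:limit}, along which $\zeta_N\to\zeta$ and, almost surely, the conclusions of Steps 1 and 2 hold for large $N$. In the region $\{|x|>r,\ t<\zeta\}$ we have $\omega f\le L$, and \eqref{eq:weak} is an equality. By density, the exceptional null set can be taken independent of the test functions. We claim that for almost every $s<\zeta$
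\begin{equation}\label{eq:limbound}
\omega(x)(G_v*\mu_s)(x)\le K'\qquad\text{for }|x|\ge r,\ 0<v\le2 .
\end{equation}
If $r=0$, then $m=0$ and the equality holds across the origin. So $f=\bar f$ on $(0,\zeta)$, and \eqref{eq:limbound} follows. If $r>0$, we apply Lemma~\ref{lem:int} on both half-lines. With \eqref{eq:U}, it gives $\mu_s([x-l,x+l])\le C_rl/\omega(x)$ for $l\le|x|/2$. The function $(G_v-G_v(|x|/2))_+$ is a superposition of indicators of centred intervals with such half-lengths. Thus $(G_v*\mu_s)(x)\le C_r/\omega(x)+\rho G_v(|x|/2)$, which is \eqref{eq:limbound}.

\emph{Step 4: conclusion.} Choose $L=2K+K'+2$, and then $\theta\in(0,1/2)$ with $C_L\sqrt{2\theta}\le1$. Suppose that $\zeta_N<T$ for infinitely many $N$. For these $N$, the left side of \eqref{eq:duh} equals $L$ at $t=\zeta_N$ and some $(x_N,v_N)$. If $\zeta_N\le2\theta$, the choice $s=0$ and \eqref{eq:init} give $L\le2K+1$, which is false. So we may average \eqref{eq:duh} over $s\in[\zeta_N-2\theta,\zeta_N-\theta]$. On this interval the test functions
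\[
(y,s)\mapsto\omega(x_N)\,G_{v_N+\zeta_N-s}(y-x_Ne^{\zeta_N-s})
\]
are locally equicontinuous and bounded by $C_\theta\,\omega(y)$. We may therefore replace $\mu^N_s$ by $\mu_s$ at a cost $o(1)$. By \eqref{eq:limbound}, $L\le K'+K+1+o(1)$, which is again false. Since the initial subsequence was arbitrary, $\PP(\zeta_N<T)\to0$.
\end{proof}

\subsection{The absorbing condition and the condensation time}

\begin{proof}[Proof of Theorem~\ref{thm:1d}]
Let $\varphi\in C_c^\infty(\R)$ be constant near $0$. By \eqref{eq:ito} and Proposition~\ref{prop:sup}, with probability tending to one $\ev{\mu^N_t,\varphi}$ is, on $[0,T]$, the sum of a uniformly Lipschitz function and a vanishing martingale. Such $\varphi$ are dense in $C_0(\R)$, and the second moments are bounded by Step 1 above. This gives tightness.

For a limit point, Propositions~\ref{prop:limit} and~\ref{prop:sup} show that $f$ is a locally bounded weak solution on $\{x\ne0\}$, hence a classical one. Lemma~\ref{lem:int} applies with every $r>0$ and gives
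\begin{equation}\label{eq:fU}
f(x,t)\le U(|x|).
\end{equation}
Together with the second moment bound, this makes $f$ continuous in time with values in $L^1(\omega\dd x)$ for $t>0$, and $m$ continuous for $t\ge0$. The case $r=0$ of Proposition~\ref{prop:sup} gives (a), as in Step 3.

\emph{Proof of (b).} If $\rho>\rho_c$ and $m\equiv0$, then \eqref{eq:excess} contradicts \eqref{eq:fU} for small $\kappa$ and large $t_0$. So $\tau<\infty$ in the supercritical case.

To prove \eqref{eq:dir}, fix rational numbers $0<s<t_0<T$ and $\delta>0$, and consider the event
\[
E=\Bigl\{\int_s^{t_0}m\dd t>2\delta(t_0-s)\Bigr\}.
\]
For every $\kappa>0$ we have $\liminf_N\int_s^{t_0}\mu^N_t(B_\kappa)\dd t\ge\int_s^{t_0}m\dd t$. Lemma~\ref{lem:core}, with $\kappa\to0$, then shows that $\PP(E\cap\{S>t_0\})\to0$.

Let $\Gamma(y)=\int_0^{|y|}(\kappa-z)_+\dd z$. Then $0\le\Gamma\le\kappa^2/2$, and $\LL\Gamma\le-\mathbf 1_{B_\kappa}$ away from $0$. So the expected time that a particle spends in $B_\kappa$, between $t_0$ and its next visit to $D$, is at most $\kappa^2/2$. With Lemma~\ref{lem:trap}, this gives
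\[
\E\Bigl[\mathbf 1_{\{S\le t_0\}}\int_{t_0}^T\mu^N_t(B_\kappa\setminus B_a)\dd t\Bigr]\le\frac{\rho\kappa^2}2+o(1),
\qquad\text{hence}\qquad
\E\Bigl[\mathbf 1_E\int_{t_0}^T\!\!\int_{-\kappa}^\kappa f\Bigr]\le\frac{\rho\kappa^2}2 .
\]
Dividing by $\kappa$ and summing over dyadic $\kappa\le1$, we see that $\kappa^{-1}\int_{t_0}^T\int_{-\kappa}^\kappa f\to0$ almost surely on $E$. The union of the events $E$ over $s$ and $\delta$ is $\{\tau<t_0\}$, so \eqref{eq:dir} follows.

Now let $f_1,f_2$ be absorbed solutions on $[\tau,\infty)$. For $x\ne0$, Kato's inequality gives
\[
\partial_t|f_1-f_2|\le\partial_{xx}|f_1-f_2|+\partial_x\bigl(x|h(f_1)-h(f_2)|\bigr).
\]
We test with an even convex $\varphi_\kappa$ which vanishes near $0$ and satisfies $\varphi_\kappa'=1$ on $[\kappa,\infty)$ and $\varphi_\kappa''\le C/\kappa$. This is allowed because $xh(f_j)$ is integrable at infinity. By \eqref{eq:dir}, the term with $\varphi_\kappa''$ vanishes as $\kappa\to0$. Since $h'\ge1$, the continuous function $I(t)=\int|x||f_1-f_2|\dd x$ satisfies
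\[
I(t)+\int_s^tI\le I(s)\quad(\tau<s<t),\qquad\text{and so}\qquad I(t)\le e^{-(t-\tau)}I(\tau).
\]
This proves uniqueness and, with $f_2=0$, the decay estimate. Finally $\rho-m(t)\le2\int_0^\kappa U+\kappa^{-1}\ev{\mu_t,|x|}$ for every $\kappa>0$, so $m(t)\to\rho$.

\emph{Proof of (c).} Let $\rho'<\rho$ with $T'=T^*(\rho')<\infty$. Let $\tilde f$ be the bounded solution with datum $\rho'g$, which is even, and let $J'$ be its flux bound. For $x\ge0$ put
\[
A(x,t)=\tfrac12\mu_t([-x,x]),\qquad \tilde A(x,t)=\frac\rho{\rho'}\int_0^x\tilde f .
\]
By the convexity of $h$, $A$ is a supersolution of \eqref{eq:prim} on $x>0$. Since $\rho/\rho'>1$, $\tilde A$ is a subsolution. They agree at $t=0$ and at $x=\infty$, and $A\ge0=\tilde A$ at $x=0$. Thus $A\ge\tilde A$ for $t<T'$. By \eqref{eq:profile}, \eqref{eq:U} and \eqref{eq:fU},
\[
m(T')+\int_{-x}^xf_c+Jx^2\ge\frac\rho{\rho'}\Bigl(\int_{-x}^xf_c-J'x^2\Bigr).
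\]
As $x\to0$, the integral $\int_{-x}^xf_c$ is of order $x^{1-2/\alpha}\gg x^2$. Hence $m(T')>0$, and
\[
T^*(\rho)\le\tau\le T^*(\rho')\qquad\text{for all }\rho'<\rho .
\]
In particular $T^*$ is a nonincreasing function of $\rho$ with values in $(0,\infty]$. It is continuous outside a countable set, and at its continuity points $\tau=T^*(\rho)$. Then (a), continuity in time and (b) determine the limit point uniquely. The limit being deterministic, the whole sequence converges in probability.
\end{proof}

\begin{remark}
For the continuation of \cite{CHR}, $m(t)>0$ implies $f(x,t)\to\infty$ as $x\to0$. By Fatou's lemma this is incompatible with \eqref{eq:dir}. For even data and non-exceptional masses with $T^*<\infty$, the particles therefore converge to that solution on $[0,T^*]$ and on no longer interval.
\end{remark}

\begin{remark}
For $d=1$, the threshold $\rho_c$ in Theorem~\ref{thm:total} cannot be lowered. If $\rho<\rho_c$, take $f_0=F_b$ with mass $\rho$. Then $T^*=\infty$, and (a) gives times $t_N\to\infty$ with $\mu^N_{t_N}\to F_b\dd x$ in probability.

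On the other hand, total condensation occurs at \emph{every} mass for suitable data. The H\"older estimate of \cite{FPZ} gives $V'\le2\rho-c\rho^{3\alpha/2}V^{1-\alpha/2}$ for $V=\int x^2\bar f$. So $T^*(\rho/2)<\infty$ whenever $g$ has small enough second moment. For such even $g$, (c) and (b) give $m(t)\to\rho$. In \cite{CHR}, by contrast, a condensate is transient when $\rho<\rho_c$.
\end{remark}

\section{Conclusions and perspectives}

With a fixed consensus point and constant diffusion, reconstructing the density at a scale $\epsilon$ makes condensation irreversible in the limit. In the supercritical regime, the particle system is therefore not a consistent method for computing the Bose--Einstein equilibrium. For consensus formation the same effect is favourable, since the whole swarm concentrates although the noise does not vanish.

Our results concern the continuous-time system and give no rate in $N$ or $\epsilon$, so they do not predict the outcome of a simulation at a given resolution and time horizon. We have not identified the one-dimensional limit uniquely between $T^*$ and $\tau$ when these times differ, nor shown that the scale $T_\epsilon$ is optimal for $d\ge2$. The cases of a moving consensus point and of a degenerate diffusion are also not covered, and are natural next steps.

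\end{document}
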